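# Ring-LWE based Encrypted Controller with Few State Ciphertexts and Its Price in Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a controller's state a Ring Learning With Errors (Ring-LWE) ciphertext can carry through unlimited recursive multiplications. We consider single-input single-output controllers with an integer state matrix and an unstable pole, implemented by a time-invariant program of linear homomorphic operations without re-encryption. Suppose that the program stores $k$ ciphertexts with modulus $q$, and that its automorphisms generate a group of order at most $g$. We prove that its worst-case closed-loop error is at least a constant times $q^{-\min\{1,kg/n_u\}}$, for every ring dimension. Here $n_u$ measures the degree of the unstable poles over the power-of-two cyclotomic fields, and it equals the controller order generically. If the poles are simple and none is zero or a root of unity, a new construction shows that this exponent is optimal. In particular, such a controller can run on one ciphertext without unpacking, but the modulus must then be asymptotically $n_u$ times longer.

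## I. Introduction

Encrypted control lets an untrusted computer evaluate a control law without seeing the signals or the parameters [1]. For dynamic controllers, the main difficulty is that the encrypted state is multiplied again at every step. An integer state matrix makes this recursion compatible with modular arithmetic [2], and closed-loop stability keeps the effect of the encryption errors bounded [3].

Jang, Lee, Min, Kwak, Kim, and Song [4] carried this approach over to Ring-LWE, where each message and each error is a polynomial with $N$ coefficients. When the state matrix is unstable, most error coefficients can overflow, and the designs of [4] keep them away from the plant input. Their first design stores a state of order $n$ in $n$ ciphertexts and uses one coefficient of each. Their second design stores one ciphertext and unpacks it at every step with automorphisms. Song, Jang, Lee, and Kim [5] reduced the cost of the packed design to $O(\log n)$ external products for single-output controllers, still using automorphisms. Other Ring-LWE based designs avoid the recursion through re-encryption [6], [7].

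Counting suggests much room for improvement. The plaintext ring is a product of $N$ copies of $\mathbb Z_q$. In the absence of errors, one ciphertext could therefore run any controller of order $n\le N$ that is diagonalizable modulo $q$, with no automorphism. *We are not aware of any lower bound that excludes such a design in the presence of errors, or of any general design that uses fewer than $n$ state ciphertexts without automorphisms or re-encryption.*

This paper provides both, for single-input single-output (SISO) controllers and time-invariant programs. Let a program store $k$ ciphertexts and use automorphisms from a group of order at most $g$, so that $g=1$ means no automorphism. As in [4], accuracy $\epsilon$ is required for all time and all admissible errors. If the poles are simple and none is zero or a root of unity, we show that the least possible modulus, over all ring dimensions, is

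$$
q=\epsilon^{-\max\{1,\;n_u/(kg)\}+o(1)}\qquad(\epsilon\to0).
$$

The lower bound needs only one pole outside the closed unit disc. The integer $n_u\le n$ is defined in Section II-C, and $n_u=n$ generically. In that case the first design of [4] is optimal in the following sense: without automorphisms, removing even one of its $n$ state ciphertexts worsens the exponent, and no increase of $N$ repairs this.

The lower bound adapts the Hankel determinant arguments of Pisot (see [8]) and Dwork [9], and it uses a height bound of Amoroso and Zannier [10] to obtain uniformity in $N$. The construction uses the classical correspondence between ideals and invariant lattices of an integer matrix, as in the work of Percival and Vivaldi on toral automorphisms [11].

Section II fixes the model. Section III gives the lower bound, and Section IV gives the construction. Examples and conclusions follow in Sections V and VI.

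*Notation:* We write $\mathbb Z_q=\mathbb Z\cap[-q/2,q/2)$, and $\lceil\cdot\rfloor$ denotes coefficient-wise rounding. For a vector, a polynomial, or a power series, $\|\cdot\|$ and $\|\cdot\|_1$ are the supremum and the sum of the absolute values of the entries or coefficients. The constant term of a polynomial $a(X)$ is $[a]_0$. A signal $y(t)$ is identified with the series $\sum_{t\ge0}y(t)z^t$, so $z$ is the unit delay. A polynomial $\phi=\sum_i\phi_iZ^i$ *annihilates* a sequence $(s_t)$ if $\sum_i\phi_is_{t+i}=0$ for all $t\ge0$.

## II. Preliminaries and Problem Formulation

### A. Ring-LWE based cryptosystem

Let $N$ be a power of two and $q\equiv1\pmod{2N}$ a prime. Put $R=\mathbb Z[X]/\langle X^N+1\rangle$ and $R_q=R/qR$.

We use the scheme of [12], [13] as presented in [4]. It has a Ring-LWE encryption $\mathsf{Enc}$, a Ring-GSW encryption $\mathsf{Enc}'$, a decryption $\mathsf{Dec}$, an addition $\oplus$, and an external product $\boxdot$. For odd $\theta$, the keyed operation $\Phi_\theta$ evaluates the automorphism $\Psi_\theta:a(X)\mapsto a(X^\theta)$. Errors range over all $e\in R$ with $\|e\|\le\sigma$. The bound $\sigma\ge1$ and the decomposition base $\nu\ge2$ are fixed, and $\sigma_{\mathsf{Mult}}:=\lceil\log_\nu q\rceil N\sigma\nu$.

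**Proposition 1** ([4, Propositions 1–3 and their proofs]). Decryption is $R_q$-linear, and $\mathsf{Dec}(\mathsf{Enc}(a))=a+e$, where $e$ is the sampled error. Moreover,

$$
\mathsf{Dec}(\mathsf{Enc}'(a)\boxdot\mathbf c)=a\,\mathsf{Dec}(\mathbf c)+\Delta,\qquad
\mathsf{Dec}(\Phi_\theta(\mathbf c))=\Psi_\theta(\mathsf{Dec}(\mathbf c))+\Delta'
$$

in $R_q$, with $\|\Delta\|,\|\Delta'\|\le\sigma_{\mathsf{Mult}}$. The terms $\Delta$ and $\Delta'$ vanish when the errors in $\mathsf{Enc}'(a)$ and in the automorphism key are zero. $\square$

### B. Algebraic numbers

Let $\mathbb K$ be the fraction field of $R$. Its $N$ embeddings $\iota:\mathbb K\to\mathbb C$ are the evaluations at the roots of $X^N+1$. They extend to polynomials with real coefficients and satisfy

$$
|\iota(a)|\le\|a\|_1,\qquad [a]_0=\frac1N\sum_\iota\iota(a).\tag{1}
$$

Every nonzero $a\in R$ has an embedding with $|\iota(a)|\ge1$, because its norm is a nonzero integer.

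The *height* $h(\alpha)$ of an algebraic integer $\alpha$ is the average of $\log\max\{1,|\alpha'|\}$ over its conjugates $\alpha'$ over $\mathbb Q$.

**Proposition 2** (Amoroso and Zannier [10]). There is an absolute constant $c>0$ with the following property. If a nonzero algebraic integer $\alpha$ is not a root of unity and has degree $D$ over an abelian extension of $\mathbb Q$, then

$$
h(\alpha)\ge\frac cD\left(\frac{\log\log5D}{\log2D}\right)^{13}.\qquad\square
$$

We also use the theorems of Minkowski, Kronecker, and Chebotarev in their standard forms; see [8], [14].

### C. Problem formulation

Consider a SISO plant and controller

$$
\begin{aligned}
x_p(t+1)&=Ax_p(t)+Bu(t), & y(t)&=Cx_p(t), & \|x_p(0)\|&\le1,\\
x(t+1)&=Fx(t)+Gy(t), & u(t)&=Hx(t), & x(0)&=0.
\end{aligned}\tag{2}
$$

We assume throughout that $F\in\mathbb Z^{n\times n}$, that $G$ and $H$ are rational, and that $(F,G,H)$ is minimal. We also assume that the closed-loop matrix $\bar A$ is Schur stable and that $F$ has an eigenvalue of modulus greater than one.

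Let $u^{\mathsf{nom}}$ be the input generated by (2). Put $P=zC(I-zA)^{-1}B$ and $K=zH(I-zF)^{-1}G$. The sensitivity function is

$$
S:=\frac1{1-PK}=\frac{\det(I-zA)\det(I-zF)}{\det(I-z\bar A)}.\tag{3}
$$

Its coefficients decay exponentially. It vanishes at $1/\lambda$ for each eigenvalue $\lambda$ of $F$ with $|\lambda|>1$, so $S\neq1$ and $B\ne0$.

**Definition 1.** Let $k\in\mathbb N$ and let $g$ be a power of two. A *$(k,g)$-implementation* consists of $N$, $q$, a real polynomial $\mathsf c$ of degree less than $N$, a scale $\gamma>0$, and one straight-line program that is executed at every step.

- The sensor sends $\mathbf y(t)=\mathsf{Enc}(\lceil y(t)\mathsf c\rfloor\bmod q)$.
- From $\mathbf y(t)$ and $k$ stored Ring-LWE ciphertexts, initially encryptions of zero, the program computes $k$ new stored ciphertexts and an output $\mathbf u(t)$.
- The program may use any number of additions, multiplications by fixed elements of $R_q$, external products with fixed Ring-GSW ciphertexts, and operations $\Phi_\theta$. The automorphisms $\Psi_\theta$ that it uses generate a group $\Gamma$ of order at most $g$.
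- The actuator applies $u(t)=\gamma\,[\mathsf{Dec}(\mathbf u(t))]_0\in\gamma\mathbb Z_q$.

Its *performance error* $\epsilon$ is the supremum of $|u(t)-u^{\mathsf{nom}}(t)|$ over all $t\ge0$, all $\|x_p(0)\|\le1$, and all outcomes of the random sampling. $\square$

The program need not resemble $(F,G,H)$ or have the same poles, and its state may overflow freely. Only the closed-loop input is constrained.

With the scale factor $\mathsf L$ of [4] set to one, which the theorems there allow, the first design of [4] is an $(n,1)$-implementation with a constant $\mathsf c$. It achieves $\epsilon=O(\sigma_{\mathsf{Mult}}/q)$. The packed design of [4] is a $(1,N)$-implementation with an error of the same order.

**Definition 2.** Let $\chi_1,\chi_2,\dots$ be the distinct monic irreducible factors over $\mathbb Q$ of $\chi(Z)=\det(ZI-F)$. Let $n_j$ be the degree of a root of $\chi_j$ over the field generated by all roots of unity of power-of-two order. This field is Galois over $\mathbb Q$, so the choice of root does not matter. Define

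$$
n_c:=\sum_jn_j,\qquad n_u:=\sum_{j:\ \chi_j\text{ has a root of modulus}>1}n_j.\qquad\square
$$

We have $1\le n_u\le n_c\le n$. By Kronecker's theorem, $n_u=n_c$ if no eigenvalue of $F$ is zero or a root of unity.

The objective is to determine how small $\epsilon$ can be, in terms of $k$, $g$, and $q$, when $N$ is unrestricted.

## III. Lower Bound on the Performance Error

We first associate a linear controller over $\mathbb R$ with any accurate implementation. We then show that a small modulus forces this controller to have low order over $\mathbb K$, and that it must nevertheless have the unstable poles of $F$.

### A. Associated controller over $\mathbb R$

Throughout this section, consider only the outcomes in which all errors sampled offline are zero and the errors $e(t)$ in $\mathbf y(t)$ satisfy $\|e(t)\|\le1$. Let $\mathrm v(t):=\lceil y(t)\mathsf c\rfloor+e(t)\in R$. By Proposition 1, the decrypted state and output obey

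$$
\mathrm x(t+1)=\mathcal F\mathrm x(t)+\mathcal G\mathrm v(t),\qquad
\mathrm u(t)=\mathcal H\mathrm x(t)+\mathcal J\mathrm v(t),\qquad \mathrm x(0)=0\in R_q^k.
$$

All four maps are linear over the subring $R^\Gamma$ fixed by $\Gamma$.

Every additive map $R\to\mathbb Z/q\mathbb Z$ has the form $v\mapsto[\mathsf mv]_0$, with $\mathsf m\in R$ unique modulo $q$. Let $\mathsf m_0$ represent $v\mapsto[\mathcal Jv]_0$, and let $\mathsf m_t$ represent $v\mapsto[\mathcal H\mathcal F^{t-1}\mathcal Gv]_0$ for $t\ge1$. With $\mathsf m=\sum_t\mathsf m_tz^t$ and $U:=\gamma q$, we have

$$
u\equiv\gamma[\mathsf m\,\mathrm v]_0\pmod U.\tag{4}
$$

The element $X$ is a root of the monic polynomial $\prod_{\Psi\in\Gamma}(Z-\Psi(X))\in R^\Gamma[Z]$. Hence $R_q^k$ is generated over $R^\Gamma$ by $kg$ elements. By the Cayley–Hamilton theorem, $\phi(\mathcal F)=0$ for some monic $\phi\in R^\Gamma[Z]$ of degree $kg$. For all $v\in R$ and $t\ge1$,

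$$
\Big[\sum_i\phi_i\mathsf m_{t+i}\,v\Big]_0\equiv\big[\mathcal H\mathcal F^{t-1}\phi(\mathcal F)\mathcal Gv\big]_0\equiv0\pmod q.\tag{5}
$$

Thus $\phi$ annihilates $(\mathsf m_{t+1})_{t\ge0}$ modulo $q$.

Each choice of the representatives $\mathsf m_t$ defines a real controller, its sensitivity function, and its closed-loop response to errors:

$$
\tilde K:=\gamma[\mathsf m\mathsf c]_0,\qquad \tilde S:=\frac1{1-P\tilde K},\qquad \Theta:=\gamma\tilde S\mathsf m.\tag{6}
$$

The first lemma selects representatives for which these describe the actual loop. Put $u_*:=\|S-1\|/\|B\|>0$.

**Lemma 1.** If $\epsilon<u_*/20$, then $U\ge u_*$ and $\gamma\le2\epsilon$. Moreover, the representatives $\mathsf m_t$ can be chosen so that

$$
\|\tilde S-S\|\le10\|B\|\epsilon,\qquad \sum_{t\ge0}\|\Theta_t\|_1\le2\epsilon.\qquad\square
$$

*Proof:* See Appendix A. $\blacksquare$

### B. Performance analysis

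The next lemma turns a recurrence modulo $q$ into an exact recurrence.

**Lemma 2.** For each $\ell\in\mathbb N$ and $b\ge1$, there is a constant $C_1=C_1(\ell,b)$ with the following property. Let the coefficients of $s\in R[[z]]$ be annihilated modulo $q$ by a monic polynomial in $R[Z]$ of degree $\kappa$. Let $\tilde S$ be a real series with $\tilde S(0)=1$ and $\|\tilde S\|\le b$. Suppose that

$$
\|\tilde S\,\iota(s)\|\le\delta q\ \text{ for every }\iota,\qquad C_1\delta<q^{-\kappa/\ell}.
$$

Then $ps$ is a polynomial for some $p\in\mathbb K[z]$ with $p(0)=1$ and $\deg p<\ell$. $\square$

*Proof:* See Appendix B. $\blacksquare$

An implementation might try to replace the poles of $F$ by nearby numbers of lower degree over $\mathbb K$. Such numbers are plentiful, since $\iota(R)$ is dense in $\mathbb C$ for $N\ge4$. The third lemma excludes this.

**Lemma 3.** For each $\ell\in\mathbb N$, there is $\epsilon_\ell\in(0,u_*/20)$, depending only on $\ell$ and (2), with the following property. Let $\epsilon\le\epsilon_\ell$, and suppose that the series $\mathsf m$ of Lemma 1 is rational, with a reduced denominator $p\in\mathbb K[z]$ of degree at most $\ell$. Then every eigenvalue $\lambda$ of $F$ with $|\lambda|>1$ satisfies $\iota(p)(1/\lambda)=0$ for some $\iota$. $\square$

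*Proof:* See Appendix C. $\blacksquare$

**Theorem 1.** There is a constant $C_0>0$, depending only on the plant and the controller (2), such that every $(k,g)$-implementation, of any ring dimension, satisfies

$$
\epsilon\ge C_0\,q^{-\min\{1,\;kg/n_u\}}.\qquad\square
$$

*Proof:* See Appendix D. $\blacksquare$

**Remark 1.** For $g=1$, the theorem gives $k\log q\ge n_u\log(C_0/\epsilon)$. Although a plaintext has $N\log_2 q$ bits, each stored ciphertext thus supplies at most about $\log_2 q$ bits of precision to the unstable part of the controller. The proof uses no error other than those in the sensor's fresh ciphertexts. The bound therefore persists even if external products and automorphisms are made exact. $\square$

## IV. Encrypted Controller with Few Ciphertexts

In this section, we assume in addition that the eigenvalues of $F$ are simple. Let $\tau$ be the least power of two with $\tau\ge n$. For $N\ge g\tau$, define

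$$
\kappa:=\min\{kg,n_c\},\qquad N_0:=\frac N{g\tau},\qquad
\omega:=\frac1{N_0}\left\lfloor\frac{\kappa N_0}{n_c}\right\rfloor>\frac\kappa{n_c}-\frac{g\tau}N.\tag{7}
$$

Let $R_1=\mathbb Z[X^g]\subset R$. Call a prime $q\equiv1\pmod{2N}$ *admissible* if $\chi$ has $n$ distinct roots modulo $q$. Constants in this section and its proofs may depend on (2), $k$, and $g$, but not on $N$ or $q$.

### A. Encrypted controller design

The design rests on a sequence that obeys the recurrence of $F$ exactly, obeys a shorter recurrence modulo $q$, and starts from values much smaller than $q$.

**Lemma 4.** For every sufficiently large $N$ and every admissible $q$, there exist $s_t\in R_1$ for $t\ge0$, a monic $\phi\in R_1[Z]$ of degree $\kappa$, and $\beta\in R_1\otimes\mathbb Q$ such that:

1. $\chi$ annihilates $(s_t)$, and $\phi$ annihilates $(s_t)$ modulo $qR_1$;
2. $\|s_t\|=O(q^{1-\omega})$ for $t<2n$;
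3. $[\beta s_t]_0=HF^tG$ for all $t\ge0$. $\square$

*Proof:* See Appendix E. $\blacksquare$

Let $\bar u$ be the supremum of $|u^{\mathsf{nom}}(t)|$ over $t\ge0$ and $\|x_p(0)\|\le1$. Set $\gamma=2(\bar u+2)/q$ and $\mathsf c=\beta/\gamma$. Unlike in [4], the sensor thus places scaled copies of $y(t)$ in several coefficients, with gains computed offline from the controller.

The encrypted controller is the companion form of $\phi$:

$$
\begin{aligned}
\mathbf x_i(t+1)&=\mathbf x_{i-1}(t)\oplus\big(\mathsf{Enc}'(-\phi_i)\boxdot\mathbf x_{\kappa-1}(t)\big),\qquad 0\le i<\kappa,\\
\mathbf u(t)&=\sum_{i<\kappa}\mathsf{Enc}'(s_i)\boxdot\mathbf x_i(t),
\end{aligned}\tag{8}
$$

where $\mathbf x_{-1}(t):=\mathbf y(t)$. For $g=1$, this is the whole program. It stores $\kappa\le k$ ciphertexts and performs $2\kappa$ external products per step.

For $g>1$, the new state is compressed by the standard trace technique (see [15], [4], [5]). Let $\Gamma$ be the group of the $g$ automorphisms with $\theta\equiv1\pmod{2N/g}$. Their average is the projection $\pi:R\to R_1$ that keeps the powers of $X^g$. Divide the $\kappa$ ciphertexts into at most $k$ blocks of size at most $g$. A block $(\mathbf c_l)_{l<g}$ is stored as

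$$
\mathbf w=\sum_lX^l\sum_{\Psi_\theta\in\Gamma}\Phi_\theta(g^{-1}\mathbf c_l),\tag{9}
$$

with $g^{-1}$ taken modulo $q$. At the next step, $X^{-l}\mathbf w$ is used in place of $\mathbf c_l$. By Proposition 1, this changes $\pi(\mathsf{Dec}(\mathbf c_l))$, modulo $q$, by a polynomial of norm at most $g^2\sigma_{\mathsf{Mult}}$.

### B. Performance analysis

The coefficients of $\phi$ may be as large as $q/2$, so every coefficient of the state, including the constant term, may overflow at every step. The output is accurate nevertheless.

**Theorem 2.** Suppose that $F$ has simple eigenvalues. There is a constant $C_2$ such that, for every sufficiently large $N$ and every admissible $q$, the $(k,g)$-implementation above satisfies

$$
\epsilon\le C_2N\sigma_{\mathsf{Mult}}\,q^{-\omega},
$$

provided that the right-hand side is at most one. $\square$

*Proof:* See Appendix F. $\blacksquare$

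Let $q^*_{k,g}(\epsilon)$ be the least modulus of a $(k,g)$-implementation, of any ring dimension, whose performance error is at most $\epsilon$.

**Corollary 1.** If the eigenvalues of $F$ are simple and none is zero or a root of unity, then

$$
\lim_{\epsilon\to0}\frac{\log q^*_{k,g}(\epsilon)}{\log(1/\epsilon)}=\max\Big\{1,\frac{n_u}{kg}\Big\}.\qquad\square
$$

*Proof:* Theorem 1 gives the lower bound. For the upper bound, fix a large $N$. Consider the primes that split completely in the field generated by the roots of $\chi$ and of $X^N+1$. All but finitely many are admissible. By Chebotarev's theorem they have a positive natural density, so every interval $[Q,2Q]$ with $Q$ large contains one.

Since $\sigma_{\mathsf{Mult}}=O(\log q)$ for fixed $N$, Theorem 2 bounds the upper limit by $1/\omega$. Now let $N\to\infty$, and use (7) and $n_c=n_u$. $\blacksquare$

**Remark 2.** Secure parameter sets have $N\ge\log_2q$. Then (7) gives $q^{-\omega}\le2^{g\tau}q^{-\kappa/n_c}$. Under the assumptions of Corollary 1, the bounds of Theorems 1 and 2 therefore differ only by a factor $O(N\sigma_{\mathsf{Mult}})$ whenever Theorem 2 applies to such parameters. $\square$

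## V. Examples

Every minimal $(F,G,H)$ stabilizes some plant, as one sees by designing an observer-based compensator for it and exchanging the roles. Each row of Table I is therefore realized by an instance of (2).

**Table I.** Exponent of the least modulus for one state ciphertext and no automorphism.

| $\chi(Z)$ | Exponent $n_u$ | Reason |
|---|---|---|
| Galois group $S_n$, $n\ge3$ (the generic case) | $n$ | the commutator subgroup is transitive |
| $Z^n-3$ | $n$ | Eisenstein's criterion at a prime above $3$ |
| $(Z-2)(Z-3)\cdots(Z-n-1)$ | $n$ | $n$ distinct unstable factors |
| $Z^2-Z-1$ | $2$ | $\sqrt5$ lies in no power-of-two cyclotomic field |
| $Z^2-2Z-1$ | $1$ | $\sqrt2$ is a sum of eighth roots of unity |
| $Z^n+2^n$, $n$ a power of two | $1$ | each root is twice a $2n$-th root of unity |

The following toy instance shows the arithmetic of Section IV, although its modulus is far too small for actual use. Let $\chi=Z^2-Z-1$, let $HF^tG$ be the Fibonacci sequence $0,1,1,2,\dots$, and let $q=12289$. The sequence

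$$
a_t=101,\ 72,\ 173,\ 245,\ \dots
$$

obeys the Fibonacci recurrence and starts at size about $\sqrt q$. It also satisfies $a_{t+1}\equiv-851\,a_t\pmod q$, and $HF^tG=(101a_{t+1}-72a_t)/q$. The second-order controller thus becomes

$$
\mathbf x(t+1)=\big(\mathsf{Enc}'(-851)\boxdot\mathbf x(t)\big)\oplus\mathbf y(t),\qquad
\mathbf u(t)=\mathsf{Enc}'(101+72X^{-1})\boxdot\mathbf x(t),
$$

with $\mathsf c=(101X-72)/U$. A unit error in the state first reaches the output with a size of about $\sqrt q$, within a range of $q$. Theorem 1 shows that the resulting rate $q^{-1/2}$ cannot be improved by any $(1,1)$-implementation.

## VI. Conclusions

For time-invariant SISO implementations, we have proved a lower bound on the worst-case performance error that is independent of the ring dimension. Its exponent is optimal when the poles are simple and none is zero or a root of unity. For these controllers, a modulus $\epsilon^{-1+o(1)}$ is achievable exactly when $kg\ge n_u$.

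The bound concerns the order of the group that the automorphisms generate, not the number of automorphisms executed. That number remains to be studied, as do multivariable controllers, time-varying programs, and guarantees that allow a positive probability of failure.

## Appendix

### A. Proof of Lemma 1

Take $x_p(0)=\vartheta B/\|B\|$ with $\vartheta\in[0,1]$. Then

$$
y=\frac{\vartheta P}{z\|B\|}+Pu,\qquad u^{\mathsf{nom}}=\frac{\vartheta(S-1)}{z\|B\|}.
$$

At some time, $|u^{\mathsf{nom}}(t)|=\vartheta u_*$. Since $|u(t)|\le U/2$, we get $U\ge2(u_*-\epsilon)\ge u_*>20\epsilon$. Since $u(t)\in\gamma\mathbb Z$, every point of $[0,u_*]$ is within $\epsilon$ of $\gamma\mathbb Z$. This gives $\gamma\le2\epsilon$.

Because $P(0)=0$, the difference $\Theta_t-\gamma\mathsf m_t$ depends only on $\mathsf m_0,\dots,\mathsf m_{t-1}$. We may therefore choose the representatives recursively so that $\|\Theta_t\|\le U/2$ for all $t$.

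A *run* means a choice of $\vartheta$ and of errors with $\|e(t)\|\le1$. In a run, write $\mathrm v(t)=y(t)\mathsf c+\xi(t)$, so that $\|\xi(t)-e(t)\|\le1/2$ and $\|\xi(t)\|\le3/2$. Put

$$
\hat u:=\gamma[\mathsf m\mathrm v]_0=\tilde Ky+\gamma[\mathsf m\xi]_0.
$$

By (4), $\hat u\equiv u\pmod U$. Substituting for $y$ and using $\tilde SP\tilde K=\tilde S-1$ gives

$$
\hat u-u^{\mathsf{nom}}=\vartheta\frac{\tilde S-S}{z\|B\|}+[\Theta\xi]_0+(\tilde S-1)(u-\hat u).
$$

Let $d_t:=(\tilde S_{t+1}-S_{t+1})/\|B\|$. If $u=\hat u$ before time $t$, then

$$
\hat u(t)-u^{\mathsf{nom}}(t)=\vartheta d_t+\sum_{j=0}^t[\Theta_j\xi(t-j)]_0,\tag{10}
$$

and this number lies within $\epsilon$ of $U\mathbb Z$.

Put $\Sigma_t:=\sum_{j\le t}\|\Theta_j\|_1$, with $\Sigma_{-1}=0$. We prove by induction that $u(t)=\hat u(t)$ in every run, that $|d_t|\le10\epsilon$, and that $\Sigma_t\le2\epsilon$. Assume these statements before time $t$.

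First take $\vartheta=0$. Then $y(0)=0$ and $\xi(0)=e(0)$. The terms of (10) with $j<t$ total at most $3\epsilon$ in absolute value. Hence $[\Theta_te(0)]_0$ is within $4\epsilon$ of $U\mathbb Z$ for every $e(0)$ with coefficients in $\{0,\pm1\}$. In particular, every subset sum of the absolute values of the coefficients of $\Theta_t$ is within $4\epsilon$ of $U\mathbb Z$.

Each of these absolute values is at most $U/2$, and hence at most $4\epsilon$. Add them one at a time. A partial sum of at most $4\epsilon$ is followed by one of at most $8\epsilon<U-4\epsilon$, which must again be at most $4\epsilon$. Thus $\|\Theta_t\|_1\le4\epsilon$ and $\Sigma_t\le6\epsilon$.

The sum in (10) is now at most $9\epsilon$ in absolute value in every run. Hence $\vartheta d_t$ is within $10\epsilon$ of $U\mathbb Z$ for all $\vartheta\in[0,1]$. As $U>20\epsilon$, this forces $|d_t|\le10\epsilon$. It follows that $|\hat u(t)-u(t)|\le20\epsilon<U$, so $u(t)=\hat u(t)$.

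Finally, take $\vartheta=0$ again. Set each coefficient of $e(0),\dots,e(t)$ to $\pm1$, with the sign of the weight that the corresponding coefficient of $\xi$ has in (10). Each coefficient of $\xi$ then has that sign and modulus at least $1/2$. Therefore $\Sigma_t/2\le u(t)\le\epsilon$, which completes the induction. Since $\tilde S_0=S_0=1$, the lemma follows. $\blacksquare$

### B. Proof of Lemma 2

Let $W_L:=\det(s_{i+j})_{0\le i,j<L}\in R$, with $W_0=1$. Let $D$ be the largest index below $\ell$ with $W_D\ne0$. There is a unique $p=1+p_1z+\dots+p_Dz^D\in\mathbb K[z]$ with $(ps)_t=0$ for $D\le t<2D$. We show that $(ps)_t=0$ for all $t\ge D$.

Suppose otherwise. Then

$$
ps=w+\eta z^T+O(z^{T+1}),\qquad \deg w<D,\quad T\ge2D,\quad \eta\ne0.\tag{11}
$$

Put $L=T-D+1>D$. In the $L\times L$ Hankel matrix, replace each column $j\ge D$ by the combination $\sum_lp_l\cdot(\text{column }j-l)$ of the original columns, where $p_0=1$. This preserves the determinant, and the new entries are $(ps)_{i+j}$. They vanish for $i+j<T$, in particular for $i<D$, and they equal $\eta$ for $i+j=T$. Hence

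$$
W_L=\pm W_D\,\eta^{L-D}\neq0.\tag{12}
$$

By the choice of $D$, we have $L\ge\ell$.

*Lower estimate.* If $L>\kappa$, similar column operations with the annihilating polynomial make $L-\kappa$ columns divisible by $q$. Thus $W_L$ is a nonzero element of $q^{\max\{L-\kappa,0\}}R$, and some embedding satisfies

$$
|\iota(W_L)|\ge q^{L-\kappa}.\tag{13}
$$

*Upper estimate.* Apply this embedding, divide $s$ by $\delta q$, and keep the same letters. Then $\|\tilde Ss\|\le1$. With $\rho:=1+b$, induction gives $|s_t|\le1+b\sum_{j<t}\rho^j=\rho^t$. Consequently $\|w\|_1\le\|p\|_1(\rho^D-1)/b$.

Multiply (11) by $\tilde S$ and compare the coefficients of $z^T$. This gives

$$
|\eta|\le\|p\|_1+b\|w\|_1\le\rho^D\|p\|_1\le(2\rho)^DM,\tag{14}
$$

where $p=\prod_{i=1}^D(1-\alpha_iz)$ and $M:=\prod_i\max\{1,|\alpha_i|\}$.

We claim that

$$
M^{L-D}|W_D|\le C'\rho^{D(L-D)}\tag{15}
$$

for some $C'=C'(\ell,b)\ge1$. This is clear if $D=0$. Otherwise, let $V_j=(s_{j+i+i'})_{0\le i,i'<D}$, and let $\Pi$ be the companion matrix of the recurrence given by $p$. Its eigenvalues are the $\alpha_i$. The largest index occurring in $V_{L-D}$ is $T-1$, so (11) gives $V_{L-D}=\Pi^{L-D}V_0$.

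Let $r$ be the number of $\alpha_i$ with $|\alpha_i|>1$. Then $M^{L-D}$ is the spectral radius of the exterior power

$$
\wedge^r\Pi^{L-D}=(\wedge^rV_{L-D})(\wedge^rV_0^{-1}).
$$

The entries of the first factor are at most $r!\,\rho^{r(L+D)}$. By Jacobi's identity, each entry of the second factor is, up to sign, a minor of $V_0$ divided by $W_D$. These minors are bounded in terms of $\ell$ and $b$. Since $r\le D<\ell$, this proves (15).

By (12), (14), and (15),

$$
|W_L|\le C'(2\rho^2)^{D(L-D)}\le C_1^L,\qquad C_1:=C'(2\rho^2)^\ell.
$$

Undoing the normalization gives $|\iota(W_L)|\le(C_1\delta q)^L$. With (13), this yields $C_1\delta\ge q^{-\kappa/L}\ge q^{-\kappa/\ell}$, a contradiction. $\blacksquare$

### C. Proof of Lemma 3

Take $\epsilon$ small enough that $10\|B\|\epsilon\le1$. Put $b=\|S\|+1$ and $\rho=1+b$. By Lemma 1, $\|\tilde S\|\le b$, and

$$
|\tilde S(z)-S(z)|\le\frac{10\|B\|\epsilon}{1-|z|},\qquad |z|<1.\tag{16}
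$$

For $|z|<1/\rho$, we have $|\tilde S(z)-1|\le b|z|/(1-|z|)<1$. So $\tilde S$ has no zero there.

*Step 1: the unstable poles lie in a fixed finite set.* Let $\mathcal A$ be the set of all $\alpha$ such that $\iota(p)(1/\alpha)=0$ for some $\iota$. It is closed under conjugation over $\mathbb Q$, because $\prod_\iota\iota(p)\in\mathbb Q[z]$.

Its elements are algebraic integers, by Fatou's lemma on rational power series. Indeed, $\iota(\mathsf m)$ has algebraic integer coefficients, so it converges in the open unit disc of every non-archimedean absolute value. It thus has no pole there, which means that every such absolute value of $\alpha$ is at most one.

The series $\tilde S\,\iota(\mathsf m)=\iota(\Theta)/\gamma$ is holomorphic in the complex unit disc. Hence every $\alpha\in\mathcal A$ with $|\alpha|>1$ satisfies $\tilde S(1/\alpha)=0$. In particular, $|\alpha|\le\rho$ for all $\alpha\in\mathcal A$.

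Let $\alpha\in\mathcal A$ with $|\alpha|>1$. Its degree over the cyclotomic field $\iota(\mathbb K)$ is at most $\ell$. By Proposition 2, $h(\alpha)\ge h_0$ for some $h_0=h_0(\ell)>0$.

Fix $\varrho\in(e^{-h_0/2},1)$ such that $S$ has no zero on $|z|=\varrho$, and let $n_0$ be the number of its zeros inside this circle. By (16) and Rouché's theorem, $\tilde S$ also has $n_0$ zeros there when $\epsilon$ is small. Thus at most $n_0$ conjugates of $\alpha$ exceed $1/\varrho$ in modulus, and

$$
h_0\le h(\alpha)\le\frac{h_0}2+\frac{n_0\log\rho}{[\mathbb Q(\alpha):\mathbb Q]}.
$$

So $\alpha$ is an algebraic integer of degree at most $2n_0\log\rho/h_0$, all of whose conjugates have modulus at most $\rho$. Such numbers form a finite set $\mathcal E$, which depends only on $\ell$ and (2).

*Step 2: the poles of $F$ are reproduced exactly.* Let $z_0=1/\lambda$. By minimality, $K$ has a pole at $z_0$. By (3), $S(z_0)=0$ and $SK$ is holomorphic at $z_0$. The identity $P\cdot SK=S-1$ then shows that $P$ does not vanish at $z_0$.

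Let $o\ge0$ be the order of the pole of $P$ at $z_0$. Since $1/S=1-PK$, the zero of $S$ at $z_0$ has order at least $o+1$.

Fix a closed disc around $z_0$, inside $0<|z|<1$, that contains no zero of $S$, no pole of $P$, and no reciprocal of an element of $\mathcal E$, except possibly $z_0$. For small $\epsilon$, Rouché's theorem gives at least $o+1$ zeros of $\tilde S$ in this disc, counted with multiplicity. Since $P\tilde K=1-1/\tilde S$, the function $\tilde K$ has a pole in the disc.

By (1), $\tilde K=(\gamma/N)\sum_\iota\iota(\mathsf c)\iota(\mathsf m)$. The pole is therefore $1/\alpha$ for some $\alpha\in\mathcal A$ with $|\alpha|>1$. Step 1 gives $\alpha\in\mathcal E$, and the choice of the disc gives $\alpha=\lambda$.

We imposed finitely many smallness conditions on $\epsilon$, each depending only on $\ell$ and (2). $\blacksquare$

### D. Proof of Theorem 1

Let $\ell=n_u$, $b=\|S\|+1$, and $\epsilon'=\min\{\epsilon_\ell,1/(10\|B\|)\}$. By taking $C_0\le\epsilon'$, we may assume $\epsilon\le\epsilon'$. Lemma 1 gives

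$$
\epsilon\ge\frac\gamma2=\frac U{2q}\ge\frac{u_*}{2q}.\tag{17}
$$

Let $s=(\mathsf m-\mathsf m_0)/z$. Then $\gamma\tilde Ss=(\Theta-\Theta_0\tilde S)/z$. By (1) and Lemma 1, $\|\tilde S\,\iota(s)\|\le\delta q$ for every $\iota$, where $\delta:=2(1+b)\epsilon/u_*$.

Suppose that $C_1\delta<q^{-kg/n_u}$. By (5) and Lemma 2 with $\kappa=kg$, the series $\mathsf m$ is rational, with a reduced denominator $p$ of degree less than $n_u$.

By Lemma 3, every $\chi_j$ with a root of modulus greater than one shares a nonconstant factor in $\mathbb K[Z]$ with $Z^{\deg p}p(1/Z)$. This factor has degree at least $n_j$. The $\chi_j$ are pairwise coprime, so $\deg p\ge n_u$, a contradiction.

Therefore $\epsilon\ge u_*q^{-kg/n_u}/(2(1+b)C_1)$. Together with (17), this proves the theorem. $\blacksquare$

### E. Proof of Lemma 4

Let $R_0=\mathbb Z[X^{g\tau}]$, the cyclotomic ring of rank $N_0$, and let $\mathbb K_0$ be its fraction field. Each $\chi_j$ has a monic factor $\psi_j$ of degree $n_j$ over one fixed power-of-two cyclotomic ring. For large $N$, this ring is contained in $R_0$, and $\psi_j$ is irreducible over $\mathbb K_0$.

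Let $\mathcal O_j=R_0[Z]/\langle\psi_j\rangle$. It is a lattice of rank $N_0n_j$ in the field $E_j=\mathcal O_j\otimes\mathbb Q$. Give it the maximum norm in the basis $X^{g\tau i}Z^l$. Multiplication by $Z$ has an operator norm bounded independently of $N$, because the $\|\cdot\|_1$ norms of the coefficients of $\psi_j$ do not depend on $N$.

*Choice of $\phi$.* The ring $R_0/qR_0$ is a product of $N_0$ copies of $\mathbb Z_q$, indexed by $0\le i<N_0$. In each copy, $\prod_j\psi_j$ has $n_c$ distinct roots, since it divides $\chi$. Label these roots $0,\dots,n_c-1$, using the same set of labels for the roots of $\psi_j$ in every copy.

In copy $i$, select the roots labeled $i\kappa,\dots,i\kappa+\kappa-1$ modulo $n_c$. Each label is selected at least $\lfloor\kappa N_0/n_c\rfloor=\omega N_0$ times. By the Chinese remainder theorem, some monic $\phi\in R_0[Z]$ of degree $\kappa$ has exactly the selected roots in every copy.

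*Short vectors.* The ring $\mathcal O_j/q\mathcal O_j$ is a product of $N_0n_j$ copies of $\mathbb Z_q$, and $\phi$ vanishes in at least $\omega N_0n_j$ of them. Hence the lattice

$$
\{v\in\mathcal O_j:\ \phi v\in q\mathcal O_j\}
$$

has index at most $q^{(1-\omega)N_0n_j}$. By Minkowski's theorem, it contains some $v_j\ne0$ with $\|v_j\|\le q^{1-\omega}$.

Let $f_j:E_j\to\mathbb K_0$ take the coefficient of $Z^0$, and put

$$
a_t:=\sum_jf_j(Z^tv_j)\in R_0.
$$

The sequence $(a_t)$ is annihilated by $\chi$, and by $\phi$ modulo $qR_0$. Also, $\|a_t\|=O(q^{1-\omega})$ for $t<3n$.

*The impulse response.* Since $\chi$ is squarefree, $(HF^tG)_t$ is a sum of rational sequences, of which the $j$-th is annihilated by $\chi_j$. The $j$-th sequence has the form $\mu_j(Z^t)$ for a $\mathbb Q$-linear functional $\mu_j$ on the subfield $\mathbb Q[Z]/\langle\chi_j\rangle$ of $E_j$. Extend $\mu_j$ to $E_j$.

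Because $E_j$ is a field and $v_j\ne0$, the bilinear form $(x,x')\mapsto[f_j(xx'v_j)]_0$ is nondegenerate. Thus $\mu_j(x)=[f_j(b_jxv_j)]_0$ for some $b_j\in E_j$. Choose $\sum_{l<n_c}\beta_lZ^l\in\mathbb K_0[Z]$ congruent to $b_j$ modulo $\psi_j$ for every $j$. Then

$$
HF^tG=\sum_{l<n_c}[\beta_la_{t+l}]_0.
$$

Finally, define

$$
s_t:=\sum_{l<n_c}X^{-gl}a_{t+l},\qquad \beta:=\sum_{l<n_c}X^{gl}\beta_l.
$$

Properties 1 and 2 are inherited from $(a_t)$. For $0<|l-l'|<\tau$, every element of $X^{g(l-l')}\mathbb K_0$ has zero constant term. This gives property 3. $\blacksquare$

### F. Proof of Theorem 2

The projection $\pi$ is $R_1$-linear and preserves constant terms. Define $\mathrm x(t):=\sum_{i<\kappa}\pi(\mathsf{Dec}(\mathbf x_i(t)))Z^i$, and put $\mathrm x(-1)=0$ and $y(-1)=0$. By Proposition 1, (8), and (9),

$$
\mathrm x(t)\equiv Z\,\mathrm x(t-1)+\mathrm d(t)\pmod{\langle q,\phi\rangle},\qquad t\ge0,
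$$

where

$$
\mathrm d(t)=y(t-1)\mathsf c+\sum_{i<\kappa}\Delta_i(t)Z^i\in R_1[Z],\qquad \|\Delta_i(t)\|\le(g^2+3)\sigma_{\mathsf{Mult}}.
$$

The real polynomials $\Delta_i(t)$ collect the errors of rounding, encryption, the external product, and the compression.

By property 1 of Lemma 4, the $R_1$-linear map $Z^t\mapsto s_t$ sends the ideal $\langle q,\phi\rangle$ into $qR_1$. Apply it to $\mathrm x(t)\equiv\sum_{j\le t}Z^{t-j}\mathrm d(j)$ and use property 3. This gives $u(t)\equiv\hat u(t)\pmod{\gamma q}$, where

$$
\hat u(t):=(Ky)(t)+\gamma\sum_{j\le t}\sum_{i<\kappa}[s_{t-j+i}\Delta_i(j)]_0+\gamma\Delta'(t),\qquad |\Delta'(t)|\le\kappa\sigma_{\mathsf{Mult}}.
$$

Since $\chi$ annihilates $(s_t)$, the series $\det(I-zF)\sum_ts_{t+i}z^t$ is a polynomial of degree less than $n$. By property 2, its coefficients have norm $O(q^{1-\omega})$ for $i<\kappa$. As $|[aa']_0|\le N\|a\|\|a'\|$, we obtain

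$$
\hat u=Ky+\frac{\gamma E}{\det(I-zF)},\qquad \|E\|=O(N\sigma_{\mathsf{Mult}}q^{1-\omega}).
$$

Combining this with the plant equation and (3) yields

$$
\hat u-u^{\mathsf{nom}}=\gamma\,\frac{\det(I-zA)}{\det(I-z\bar A)}\,E+(S-1)(u-\hat u).
$$

The fraction has absolutely summable coefficients, and $\gamma=O(1/q)$. The first term on the right is therefore bounded by $C_2N\sigma_{\mathsf{Mult}}q^{-\omega}$ for a suitable $C_2$, and this is at most one by assumption.

Suppose that $u=\hat u$ before time $t$. Since $S(0)=1$, the second term vanishes at time $t$. Hence $|\hat u(t)|\le\bar u+1<\gamma q/2$, and the congruence gives $u(t)=\hat u(t)$. By induction, $u=\hat u$ at all times, and the stated bound follows. $\blacksquare$
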